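# Approximating Additive Gaussian Processes by Sparse Matrices: A Sharp Threshold for the Matérn-1/2 Kernel on Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Chen and Ding represent a $D$-dimensional additive Matérn Gaussian process (GP) on $n$ points exactly by sparse matrices, at the price of carrying all $Dn$ component values. We ask whether these latent values can be dropped when an approximation suffices. We fix $D$ and the hyperparameters, take an i.i.d. uniform design, and measure error by the Kullback–Leibler divergence from the noise-free prior. For $D\ge3$ and any half-integer smoothness, we prove that a Gaussian model with bounded error per point and $n^{o(1)}$ nonzeros in each row of its precision factor needs $n^{1-o(1)}$ latent variables. For the Matérn-1/2 kernel, $D\ge2$ and no latent variables, we find the exact threshold $\theta=(D-2)/(2D-2)$. The best Vecchia approximation with $n^\alpha$ conditioning points has error per point tending to zero if $\alpha>\theta$, and asymptotic to $(1-1/D)(\theta-\alpha)\log n$ if $0<\alpha<\theta$. The upper bound is an existence result. We also prove a lower bound for sparse approximate inverses of the noisy covariance matrix.

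## 1. Introduction

Additive GPs are a standard prior for high-dimensional regression and Bayesian optimization (Durrande et al. 2012, Kandasamy et al. 2015). In one dimension, kernel packets factorize a half-integer Matérn covariance through banded matrices (Chen et al. 2022). Zou et al. (2023) apply this factorization to every component. They obtain sparse formulas in $Dn$ unknowns and solve them by back-fitting. Zou and Ding (2024) later showed that back-fitting can need on the order of $n\log n$ sweeps to recover the components. Ding et al. (2024) constructed packets for the additive kernel itself, supported on unions of slabs.

A natural improvement would be a single sparse triangular factor on the $n$ function values, which gives the prior density and its determinant without iteration. Vecchia approximations have this form (Vecchia 1988, Datta et al. 2016, Katzfuss and Guinness 2021). For Green's functions of elliptic operators on evenly spread designs, polylogarithmically many entries per row suffice (Schäfer et al. 2021). That result rests on the screening effect, which can fail for other kernels (Stein 2011). To our knowledge, the sparsity that additive kernels require has not been determined. The lower bound of Zou and Ding concerns one iteration and does not restrict other representations.

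In this study, we settle this question at the level of exponents for the Matérn-1/2 kernel on uniform designs, which are the kernel and design in the prediction experiments of Zou et al. (2023). The Kullback–Leibler (KL) error per point of the best Vecchia approximation to the prior passes from divergence to zero at
$$n^{(D-2)/(2D-2)}$$
conditioning points. Any positive power of $n$ is enough for two components, whereas three components need about $n^{1/4}$. The lower bound extends to all half-integer smoothness parameters and to models with latent variables. For $D\ge3$, it shows that the number of latent variables in Zou et al. (2023) cannot be reduced by a power of $n$ while keeping $n^{o(1)}$ entries per row and bounded error per point.

## 2. Backgrounds

This section fixes the model and the class of approximations.

### 2.1. Additive Gaussian Processes

Let $D\ge2$ and $\mathcal G(x)=\sum_{d=1}^D\mathcal G_d(x_d)$. The $\mathcal G_d$ are independent centered Matérn GPs with unit variance, half-integer smoothness $\nu$ and fixed scales $\omega_d$. The design points $x_1,\dots,x_n$ are i.i.d. uniform on $[0,1]^D$, and $K$ is the $n\times n$ covariance matrix of $f=(\mathcal G(x_i))_i$. Probabilities and expectations refer to the design and to auxiliary random choices; variances refer to the GP. Constants $c,C>0$ may depend on fixed parameters but not on $n$. "With high probability" means with probability tending to one.

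An *atom* is a weighted point on one of the $D$ axes. A finite sum of atoms is a signed measure $\mu=(\mu_1,\dots,\mu_D)$. It is *balanced* if all $\mu_d$ have the same total mass. Write $\delta_x$ for the measure with a unit atom at each coordinate of $x$, and $\mu_w=\sum_iw_i\delta_{x_i}$ for $w\in\mathbb R^n$.

Let $\mathcal H$ be the direct sum of the reproducing kernel Hilbert spaces of the components. Each is $H^{\nu+1/2}(\mathbb R)$ with an equivalent norm (Wendland 2004). With $\mu(g)=\sum_d\int g_d\,d\mu_d$, define
$$\|\mu\|^2:=\operatorname{Var}\mu(\mathcal G)=\sup_{\|g\|_{\mathcal H}\le1}\mu(g)^2,\qquad\text{so that}\quad\|\mu_w\|^2=w^TKw.\tag{1}$$

For $\nu=1/2$ the kernels are $e^{-\omega_d|t-t'|}$, and $\|g\|_{\mathcal H}^2=\sum_d(2\omega_d)^{-1}\int (g_d'^2+\omega_d^2g_d^2)$. We use two consequences of this formula. If every $\mu_d$ has mass zero and distribution function $F_d$, integration by parts gives
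$$\|\mu\|^2\le\sum_d2\omega_d\int F_d^2.\tag{2}$$
If the first coordinate of $x$ is at distance at least $t\le1$ from the first coordinates of the points in a set $S$, a hat function in (1) gives
$$\operatorname{Var}(\mathcal G(x)\mid\mathcal G(S))\ge ct.\tag{3}$$

### 2.2. Sparse Models

An *$(m,r)$-sparse model* is a Gaussian density on $(f,z)\in\mathbb R^n\times\mathbb R^r$ proportional to
$$\exp\left(-\tfrac12\|B_1f+B_2z\|_2^2\right),$$
where $[B_1\ B_2]$ is square and invertible and each row of $B_1$ has at most $m$ nonzeros. The block $B_2$ is unrestricted, and both blocks may depend on the design. If $Q$ is the marginal precision of $f$, the error of the model is
$$\mathrm{KL}(Q):=\mathrm{KL}\big(\mathcal N(0,K)\,\|\,\mathcal N(0,Q^{-1})\big)=\tfrac12\big(\operatorname{tr}(QK)-n-\log\det(QK)\big).$$

For $\nu=1/2$, the representation of Zou et al. (2023) yields such a model with zero error. Take the values of $\mathcal G_1,\dots,\mathcal G_{D-1}$ as $z$, recover $\mathcal G_D$ by subtraction from $f$, and factor each tridiagonal component precision into bidiagonal matrices. Then $r=(D-1)n$, and each row has at most $2D$ nonzeros in total.

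A *Vecchia approximation* orders the points and conditions each value on at most $m$ predecessors. It is an $(m+1,0)$-sparse model. If $v_i$ are its conditional variances, then
$$2\,\mathrm{KL}=\sum_i\log v_i-\log\det K.\tag{4}$$
Let $V_n(m)$ be the smallest $\mathrm{KL}$ over all orderings and all conditioning sets of size at most $m$.

## 3. Lower Bound

**Theorem 1.** *Let $\nu$ be a half-integer, $D\ge3$, $\rho=2\nu(1-2/D)$ and $\varepsilon>0$. With high probability, for all $m\ge1$ and $r\ge0$, every $(m,r)$-sparse model satisfies*
$$\mathrm{KL}(Q)\ge\frac n2\left(\rho\log\frac{n}{m(r+1)}-\log m-\varepsilon\log n\right).$$
*The bound with $r=0$ also holds for every positive definite $Q$ with at most $m$ nonzeros per row.*

Thus error $o(n\log n)$ requires
$$m\ge n^{-o(1)}\left(\frac n{r+1}\right)^{\rho/(1+\rho)}.$$
In particular, $m=n^{o(1)}$ forces $r\ge n^{1-o(1)}$. The reason is that a sparse combination of function values cannot nearly cancel on all axes at once.

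**Lemma 1.** *Fix $\varepsilon>0$ and put $h_s=n^{-\varepsilon}s^{-1}(s/n)^{2/D}$. With high probability, for all $s\le n$ and all $a\in\mathbb R^n$ with at most $s$ nonzeros,*
$$a^TKa\ge\eta_s\|a\|_1^2,\qquad \eta_s=c\,h_s^{2\nu}/s.$$

The proof of Lemma 1 adapts the passage from graph expansion to an $\ell_1$ inequality in Berinde et al. (2008). All proofs are given in the Appendix.

## 4. Sparse Factorization

In this section $\nu=1/2$. We show that Theorem 1 is then sharp for $r=0$, including its leading constant.

**Theorem 2.** *Let $\nu=1/2$, $D\ge2$ and $\theta=(D-2)/(2D-2)$. For fixed $\alpha$, the following limits hold in probability.*

1. *If $0<\alpha\le\theta$, then $V_n(n^\alpha)/(n\log n)\to(1-1/D)(\theta-\alpha)$.*
2. *If $\alpha>\theta$, then $V_n(n^\alpha)/n\to0$.*

*Both limits are attained with the points in their sampling order.*

The usual choice of conditioning sets is far from optimal.

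**Proposition 1.** *Let $\nu=1/2$, $0<\alpha<1$ and $\varepsilon>0$. Condition each point, in sampling order, on its $\lfloor n^\alpha\rfloor$ nearest predecessors in Euclidean distance. With high probability,*
$$\mathrm{KL}\ge\left(\tfrac12(1-1/D)(1-\alpha)-\varepsilon\right)n\log n.$$

We first describe the cancellation that nearest neighbors miss, and then turn it into a predictor.

### 4.1. Cancellation

The alternating sum of an additive function over the corners of an axis-parallel rectangle is zero (see Durrande et al. 2012). A random design has no exact rectangles. It does have signed subsets whose coordinates nearly cancel in pairs, with a different pairing on each axis. We need such subsets to reproduce a prescribed measure.

**Lemma 2.** *Let $\nu=1/2$. Fix $0<\varepsilon<1/(2D)$ and a sequence $\Delta=n^{o(1)}$ with $\Delta\ge\log n$. For $1\le s\le\sqrt n$, cut each axis into*
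$$N=\lfloor n^{-\varepsilon}s(n/s)^{2/D}\rfloor$$
*equal cells. Let $\pi$ be a deterministic balanced sum of atoms of weight $\pm1$, with at most $s$ atoms per axis and at most $\Delta$ per cell. Fix $\lfloor n/2\rfloor$ indices. For large $n$, with probability at least $1-n^{-10}$, some $w$ supported on at most $Cs$ of these indices satisfies*
$$\|\pi-\mu_w\|^2\le C\Delta s/N.$$

The relation between $n$, $s$ and $N$ is the one known for even covers in hypergraphs (Feige et al. 2006, Guruswami et al. 2022). Lemma 2 is a signed version with a prescribed remainder, which we derive from the threshold theorem of Frankston et al. (2021).

### 4.2. Prediction

If the atoms in Lemma 2 have weight about $1/s$, the squared error is about $1/(sN)$. We therefore spread the target over many light atoms before cancelling it.

> **Algorithm 1.** Constructing a sparse predictor
>
> **Input:** a balanced measure $\mu$ and a depth $L$.
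> **Output:** weights $w$.
>
> Set $\mu^0=\mu$ and $w=0$. Take disjoint batches of $n_\ell=\lfloor n/2^{\ell+1}\rfloor$ design points, $\ell=1,\dots,L$.
>
> For $\ell=1,\dots,L$ and each atom of $\mu^{\ell-1}$, with axis $d$, position $t$ and weight $a$:
> - Select the $2^\ell$ points of batch $\ell$ whose $d$-th coordinates are nearest to $t$.
> - For each selected $x_j$, add $a2^{-\ell}$ to $w_j$. Put in $\mu^\ell$ an atom of weight $-a2^{-\ell}$ at each of the other $D-1$ coordinates of $x_j$. Coinciding atoms are kept separate.
>
> Approximate $\mu^L$ by Lemma 2 using the remaining points, and add the resulting weights to $w$.

**Lemma 3.** *Let $\nu=1/2$. Fix $0<\alpha<1/2$, $\varepsilon>0$ and an integer $q$, and put*
$$\gamma=2/D+(2-2/D)\alpha=1+(2-2/D)(\alpha-\theta).$$
*Let $\mu$ be balanced and have at most $q$ atoms, with deterministic axes and weight vector $a$. Suppose their positions are i.i.d. uniform and independent of the design. For $n$ large, uniformly in $a$,*
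$$\mathbb E\min_{|\operatorname{supp}w|\le n^\alpha}\|\mu-\mu_w\|^2\le C_0\frac{\|a\|_2^2}{n}+n^{-\gamma+\varepsilon}\|a\|_1^2,$$
*where $C_0$ depends only on $D$ and the scales.*

For $\alpha>\theta$, Lemma 3 gives prediction variance of the optimal order $1/n$. To obtain vanishing KL error we must also remove the constant factor. We do this by predicting the components at a small fraction of the coordinates. What remains is a sparse, well-conditioned problem that can be solved locally.

### 4.3. Summary

Table 1 collects the results. The threshold $\theta$ equals $0$, $1/4$, $4/9$ and $9/19$ for $D=2,3,10,20$, and it is always below $1/2$.

**Table 1.** Sparse models of the additive Matérn-1/2 prior on a uniform design.

| Model | Entries per row | Latent variables | KL error per point |
|---|---|---|---|
| Zou et al. (2023) | $\le 2D$ | $(D-1)n$ | $0$ |
| Any sparse model, $D\ge3$ | $n^{o(1)}$ | $\le n^{1-c}$ | $\Omega(\log n)$ |
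| Nearest neighbors, sampling order | $n^\alpha$, $0<\alpha<1$ | $0$ | $\Omega(\log n)$ |
| Best Vecchia | $n^\alpha$, $0<\alpha<\theta$ | $0$ | $\sim(1-1/D)(\theta-\alpha)\log n$ |
| Best Vecchia | $n^\alpha$, $\alpha>\theta$ | $0$ | $o(1)$ |

## 5. Application to Noisy Observations

The results so far concern the prior. With a fixed noise variance $\sigma_y^2$, the posterior and the likelihood gradient in Zou et al. (2023) involve $R=(K+\sigma_y^2I)^{-1}$. One might hope for a sparse matrix that approximates $R$ well enough to serve as a preconditioner. This also fails when $D$ is large.

**Theorem 3.** *Let $\nu$ be a half-integer and fix $\sigma_y>0$ and $\varepsilon>0$. With high probability, the following holds for all $m\le n$. Suppose $R\preceq Q\preceq\kappa R$, and either $Q$ has at most $m$ nonzeros per row, or $Q=B^TB$ where $B$ has any number of rows, each with at most $m$ nonzeros. Then*
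$$\kappa\ge\frac{n^{1-\varepsilon}}{m}\left(\frac{(m/n)^{2/D}}{m}\right)^{2\nu+1}.$$

For $\nu=1/2$ and $D\ge5$, a condition number $\kappa=n^{o(1)}$ therefore requires $m\ge n^{(D-4)/(3D-4)-o(1)}$. We do not claim that this exponent is sharp. The theorem concerns direct approximation of $R$; it does not cover a sparse prior to which noise is added afterwards.

## 6. Conclusion

On uniform designs with $D\ge3$, accurate models of an additive half-integer Matérn prior with $n^{o(1)}$ entries per row need nearly linearly many latent variables. Without latent variables, Vecchia approximations of the Matérn-1/2 prior have a sharp threshold at $n^{(D-2)/(2D-2)}$ conditioning points.

Three questions remain. First, Lemma 2 is not algorithmic, and we do not know whether good conditioning sets can be found efficiently. Second, we have no matching upper bound for $\nu\ge3/2$ or for intermediate numbers of latent variables. Third, total error $O(1)$ may require a larger exponent than the total error $o(n)$ obtained here.

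## References

Berinde, R., A. Gilbert, P. Indyk, H. Karloff, M. Strauss. 2008. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton Conference*.

Chen, H., L. Ding, R. Tuo. 2022. Kernel packet: An exact and scalable algorithm for Gaussian process regression with Matérn correlations. *J. Mach. Learn. Res.* 23.

Datta, A., S. Banerjee, A. Finley, A. Gelfand. 2016. Hierarchical nearest-neighbor Gaussian process models for large geostatistical datasets. *J. Amer. Statist. Assoc.* 111.

Demko, S., W. Moss, P. Smith. 1984. Decay rates for inverses of band matrices. *Math. Comp.* 43.

Ding, L., R. Tuo, L. Zou. 2024. Beyond state space representation: A general theory for kernel packets. arXiv:2402.04022.

Durrande, N., D. Ginsbourger, O. Roustant. 2012. Additive covariance kernels for high-dimensional Gaussian process modeling. *Ann. Fac. Sci. Toulouse Math.* 21.

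Feige, U., J. H. Kim, E. Ofek. 2006. Witnesses for non-satisfiability of dense random 3CNF formulas. *FOCS*.

Frankston, K., J. Kahn, B. Narayanan, J. Park. 2021. Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194.

Guruswami, V., P. Kothari, P. Manohar. 2022. Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random. *STOC*.

Kandasamy, K., J. Schneider, B. Póczos. 2015. High dimensional Bayesian optimisation and bandits via additive models. *ICML*.

Katzfuss, M., J. Guinness. 2021. A general framework for Vecchia approximations of Gaussian processes. *Statist. Sci.* 36.

Schäfer, F., M. Katzfuss, H. Owhadi. 2021. Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.* 43.

Stein, M. 2011. When does the screening effect hold? *Ann. Statist.* 39.

Vecchia, A. 1988. Estimation and model identification for continuous spatial processes. *J. Roy. Statist. Soc. B* 50.

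Wendland, H. 2004. *Scattered Data Approximation*. Cambridge University Press.

Zou, L., H. Chen, L. Ding. 2023. Representing additive Gaussian processes by sparse matrices. arXiv:2305.00324.

Zou, L., L. Ding. 2024. Kernel multigrid: Accelerate back-fitting via sparse Gaussian process regression. arXiv:2403.13300.

# Appendix

## A. Proof of Lemma 1

Choose $\zeta\in(0,1)$, with $2/\zeta$ an integer, so small that $\beta=(1-\zeta)D/2$ satisfies $1/\beta\le2/D+\varepsilon/2$. Then $jh_j\le n^{-\varepsilon/2}(j/n)^{1/\beta}$ for $j\le n$.

A set of $j$ design points has $D(j-1)$ gaps between consecutive coordinates. Any $e$ spacings of $j$ uniform variables have joint density at most $j^e$, and the axes are independent. So the probability that some $j$-set has at least $\beta j$ gaps of length at most $h_j$ is at most
$$\binom nj2^{Dj}(jh_j)^{\beta j}\le\big(3\cdot2^Dn^{-\varepsilon\beta/2}\big)^j.$$
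The sum over $j$ tends to zero. Since $h_j$ is nonincreasing, we may assume that for all $j\le s\le n$, every $j$-set has at most $\beta j$ gaps of length at most $h_s$.

Fix $s$ and put $h=h_s$. Order the support of $a$ so that $|a_1|\ge|a_2|\ge\cdots$. Partition each axis into intervals of length $h$. Let $c_i$ count the axes on which point $i$ falls in an interval occupied by an earlier point. Then $c_1+\dots+c_j\le\beta j$ for every $j$, and summation by parts gives
$$\sum_i(D-2c_i)|a_i|\ge(D-2\beta)\|a\|_1=\zeta D\|a\|_1.\tag{5}$$

For each interval meeting $[0,1]$, take a rescaled smooth bump $\psi$ supported on it, with $0\le\psi\le1$ and $\psi=1$ except within distance $\zeta h/4$ of the endpoints. Consider the $2/\zeta$ shifts of the partition by multiples of $\zeta h/2$. Their endpoint margins are disjoint. Hence, for some shift, the atoms of $\mu_a$ in the margins have total absolute weight at most $\zeta D\|a\|_1/2$.

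For this shift, bound $|\mu_a(\psi)|$ below by the absolute contribution of the first point in the interval minus the absolute weights of the others. By (5), $\sum_\psi|\mu_a(\psi)|\ge\zeta D\|a\|_1/2$. At most $Ds$ terms are nonzero. If $\Psi_s$ is the family of bumps from all shifts, Cauchy–Schwarz and scaling give
$$\sum_{\psi\in\Psi_s}\mu_a(\psi)^2\ge \frac{c\|a\|_1^2}{s},\qquad|\Psi_s|\le \frac Ch,\qquad\|\psi\|_{\mathcal H}^2\le Ch^{-2\nu}.\tag{6}$$
Bumps from one shift are orthogonal in the integer-order Sobolev norm. By Bessel's inequality and (1), the sum in (6) is at most $Ch^{-2\nu}a^TKa$. ∎

## B. Proof of Theorem 1

Fix a small $\delta>0$ and put $l=\lceil\delta n\rceil$. Write $\lambda_l$ for the $l$-th largest eigenvalue. We may assume $r+1\le\delta n/4$, since otherwise the claimed bound is negative for large $n$.

*The spectrum of $K$.* Let $p=\lfloor\delta n/(D(2\nu+1))\rfloor$. Consider the subspace of $\mathcal H$ in which every $g_d$ vanishes, with its first $\nu-1/2$ derivatives, at $0,1/p,\dots,(p-1)/p$. Its codimension is at most $\delta n/2$. On it, Taylor's formula gives $\delta_x(g)^2\le Cp^{-2\nu}\|g\|_{\mathcal H}^2$. Thus $K$ is the sum of a matrix of rank at most $\delta n/2$ and a positive semidefinite matrix of trace at most $Cn^{1-2\nu}$. It follows that
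$$\lambda_l(K)\le Cn^{-2\nu}.\tag{7}$$

*The spectrum of $Q$.* Let $\Pi$ be the orthogonal projection onto the range of $B_2$, and let $\bar B=(I-\Pi)B_1$. Then $Q=\bar B^T\bar B$. Partition the $n+r$ rows into $J=\lfloor\delta n/(2r+2)\rfloor$ blocks of size at most $C(r+1)$.

For a block $T$, let $I_T$ be the coordinate projection, and let $\Pi_T$ project orthogonally onto
$$\{y:\operatorname{supp}y\subseteq T,\ B_2^Ty=0\}.$$
Then $I_T-\Pi_T$ is a projection of rank at most $r$. Draw $y_T\sim\mathcal N(0,\Pi_T)$ and set $a_T=B_1^Ty_T=\bar B^Ty_T$. This vector has at most $s=\min\{n,Cm(r+1)\}$ nonzeros. Taking expectations over $y_T$ and using $\sum_T\Pi_T\preceq I$, we get from Lemma 1
$$\operatorname{tr}(QK)\ge\sum_T\mathbb E\,a_T^TKa_T\ge\frac{\eta_s}{J}\Big(\sum_T\mathbb E\|a_T\|_1\Big)^2.\tag{8}$$

The sum of the column norms of a matrix is at least its nuclear norm, so $\mathbb E\|a_T\|_1\ge\sqrt{2/\pi}\,\|\Pi_T\bar B\|_*$. Let $P$ project onto the top $l$ left singular vectors of $\bar B$. There is a contraction $W$ with $\bar BW=\lambda_l(Q)^{1/2}P$. Hence
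$$\|\Pi_T\bar B\|_*\ge\operatorname{tr}(\Pi_T\bar BW)\ge\lambda_l(Q)^{1/2}\big(\operatorname{tr}(I_TP)-r\big).$$
The last factors sum to $l-rJ\ge\delta n/2$. Substituting in (8),
$$\operatorname{tr}(QK)\ge c\,\eta_s(r+1)\,n\,\lambda_l(Q).\tag{9}$$

Suppose instead that $Q$ has rows $q_i$ with at most $m$ nonzeros. Diagonal dominance gives $Q\preceq E:=\operatorname{diag}(\|q_i\|_1)$, and therefore $QE^{-1}Q\preceq Q$. With $b_i=q_i/\|q_i\|_1^{1/2}$, we obtain
$$Q\succeq\sum_ib_ib_i^T,\qquad\sum_i\|b_i\|_1^2\ge\operatorname{tr}Q.\tag{10}$$
Lemma 1 then gives $\operatorname{tr}(QK)\ge\eta_m\operatorname{tr}Q$. So (9) holds with $r=0$.

*The divergence.* Put $t=\operatorname{tr}(QK)/n$. By (7), (9) and $\lambda_{2l-1}(QK)\le\lambda_l(Q)\lambda_l(K)$, there are $n'\ge(1-2\delta)n$ eigenvalues of $QK$ that are at most $t/\Gamma$, where
$$\Gamma=\frac{c\,n^{-2\nu\varepsilon}}{m}\left(\frac n{m(r+1)}\right)^\rho.$$
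An eigenvalue $\lambda$ contributes $\lambda-1-\log\lambda$ to $2\,\mathrm{KL}$. This is always at least $\lambda/2-1$. For the $n'$ small eigenvalues it is also at least $\lambda/2-1+\log(\Gamma/t)$. Since $t/2\ge\log t$,
$$2\,\mathrm{KL}\ge nt/2-n+n'\log(\Gamma/t)\ge n'\log\Gamma-n.$$
Taking $\delta$ and the $\varepsilon$ of Lemma 1 small enough, and using $\mathrm{KL}\ge0$ when $\Gamma\le1$, proves the theorem. ∎

## C. Proof of Lemma 2

We use the following form of the main theorem of Frankston et al. (2021).

> There is an absolute constant $C$ with the following property. Let $\mathcal S$ be a random subset of a finite set, with at most $k\ge2$ elements. Suppose $\mathbb P(Y\subseteq\mathcal S)\le p^{|Y|}$ for every set $Y$. If each element of the finite set is retained independently with probability at least $Cp\log k$, then with probability at least $1/2$ the retained set contains a possible value of $\mathcal S$.

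Our finite set consists of the $N^D$ *boxes*, that is, products of cells. For large $n$ we have $N/s\ge n^{1/(2D)}/2$ and $N^D\ge n$.

*A random family of boxes.* A *node* has a sign and one *slot* on each axis. Fix an even integer $L_0\ge1/\varepsilon$. For each atom of $\pi$, on axis $d$ say, create a path of $L_0$ nodes with alternating signs, starting with the sign of the atom. *Pin* slot $d$ of the first node to the cell of the atom. *Tie* consecutive nodes through their slots on axes $d+1,d,d+1,\dots$, with indices taken modulo $D$. Let $M$ be the common mass of the $\pi_d$, and add $2s+M$ positive and $2s$ negative isolated nodes. There are at most $Cs$ nodes.

On each axis, the signs of all slots sum to $M$. So do the signs of the pinned slots, and tied slots cancel. The remaining slots therefore include equally many of each sign, and at least $2s$ of each. *Match* the positive ones to the negative ones uniformly at random, independently over axes.

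Give each tied or matched pair an independent uniform cell. Every node now has a box. Condition on the event that no cell is given to more than $\Delta$ pairs; its complement has probability at most $DN(Cs/N)^\Delta\le1/2$. Let $\mathcal S$ be the resulting set of boxes.

Suppose every box of some possible value of $\mathcal S$ contains an available design point. Choose such a point for each node, and let $w$ be the sum of the corresponding signed unit vectors. In each cell, $\pi-\mu_w$ has mass zero and total variation at most $4\Delta$. Its overall total variation is at most $Cs$. By (2), $\|\pi-\mu_w\|^2\le C\Delta s/N$, as required.

*Inclusion probabilities.* Fix a set $Y$ of $j\ge1$ boxes. We may assume that it uses each cell at most $3\Delta$ times, since otherwise $Y\not\subseteq\mathcal S$. If $Y\subseteq\mathcal S$, there is an injection sending each box of $Y$ to a node with that box. Record the following *pattern* for the nodes in the image:

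- whether each node is isolated, and otherwise its position in its path and the axis of the path's atom;
- for each first node of a path, the atom to which it is pinned;
- for each slot, the member of $Y$ to which it is tied or matched, if any.

Paired slots share a cell, and a cell holds at most $\Delta$ atoms. Hence there are at most $(C\Delta^{D+1})^j$ patterns.

Suppose a pattern has $t$ ties, $e$ matches and $u$ pins. The ties divide $Y$ into $j-t$ segments, counting isolated nodes. The images of the $u$ pinned segments are determined, so at most $(5s)^{j-t-u}$ injections fit the pattern.

For each injection, the prescribed matches occur with probability at most $(2/s)^e$, because $k(k-1)\cdots(k-e+1)\ge(k/3)^e$. Given matchings that fit the pattern, the image involves $Dj-t-e-u$ independent uniform cells. The pattern therefore contributes at most
$$C^j\,s^jN^{-Dj}(N/s)^{t+e+u}.$$

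At most $j/L_0$ pinned segments are whole paths. Every other pinned segment ends in a slot tied to a node outside the image. Counting slots gives
$$Dj\ge2t+2e+u+(u-j/L_0),$$
so $t+e+u\le(D/2+\varepsilon/2)j$. Sum over patterns and allow a factor $2$ for the conditioning. We obtain $\mathbb P(Y\subseteq\mathcal S)\le p^j$ with
$$p=C\Delta^{D+1}sN^{-D}(N/s)^{D/2+\varepsilon/2}\le n^{1-\varepsilon/2+o(1)}N^{-D}.$$

*Finding the boxes in the design.* A Poisson number of uniform points, with mean $n^{1-\varepsilon/3}$, hits the boxes independently, each with probability at least $n^{1-\varepsilon/3}N^{-D}/2$. By the quoted theorem, such a sample succeeds with probability at least $1/2$. Except with probability $o(n^{-10})$, the $\lfloor n/2\rfloor$ points supply $\lceil\log^2n\rceil$ independent samples of this kind, and at least one succeeds. ∎

## D. Proof of Lemma 3

Assume $\varepsilon<1/D$. By adding atoms of weight zero, we may assume that every axis carries an atom. Put
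$$S_\ell=2^{\ell(\ell+1)/2},\qquad s=D(D-1)^LS_L,$$
and take $L$ maximal subject to $s\le n^\alpha/\log n$. Then $L=O(\sqrt{\log n})$, and both $s$ and $S_L$ equal $n^{\alpha-o(1)}$. Use the cells of Lemma 2 with $\varepsilon/2$ in place of $\varepsilon$, and run Algorithm 1. An initial atom of weight $a_p$ has $(D-1)^\ell S_\ell$ descendants in $\mu^\ell$, each of weight $(-1)^\ell a_p/S_\ell$.

*Few atoms share a cell.* Since $N\le n^{1-\varepsilon/2}$, except with probability $o(n^{-10})$ every cell contains at least $2^\ell$ coordinates from batch $\ell$, for all $\ell\le L$. Each selected coordinate is then within $1/N$ of the atom that selected it.

Fix an axis $e$. The points of batch $\ell$ selected by atoms on the other axes are chosen independently of the $e$-th coordinates of that batch. There are $O(s)\le Nn^{-1/(3D)}$ such points. The probability that some cell on axis $e$ contains $36D$ of them is at most $N(n^{-1/(3D)})^{36D}\le n^{-11}$. The same bound applies to the initial atoms.

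Let $\Delta_\ell$ be the largest number of atoms of $\mu^\ell$ in one cell. A point is selected by at most $3\Delta_{\ell-1}$ atoms on each axis. Thus, outside an event of probability $O(n^{-10})$, we have $\Delta_0\le36D$ and $\Delta_\ell\le108D^2\Delta_{\ell-1}$. In particular $\Delta_\ell\le C_1^{\ell+1}$ with $C_1=108D^2$. We work on this event.

*The error from spreading.* In step $\ell$, an atom $p$ at position $t_p$ leaves a remainder on its own axis: its weight $a_p$ times the difference between a unit atom at $t_p$ and the average of unit atoms at the selected coordinates. Let $\chi_\ell$ be the sum of these remainders. If $w'$ denotes the weights after step $L$, then
$$\mu=\mu_{w'}+\chi_1+\dots+\chi_L+\mu^L.$$

Each remainder has mass zero. It is supported in the smallest interval $J_p$ centered at $t_p$ that contains the selected coordinates, and $\mathbb E|J_p|\le2^{\ell+1}/n_\ell\le C4^\ell/n$. At most $3\Delta_{\ell-1}$ of these intervals cover any point of an axis. By (2) and Cauchy–Schwarz,
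$$\|\chi_\ell\|^2\le C\Delta_{\ell-1}\sum_{p\in\mu^{\ell-1}}a_p^2|J_p|.$$
Its expectation, restricted to our event, is at most
$$\frac{C(4DC_1)^\ell}{S_{\ell-1}}\cdot\frac{\|a\|_2^2}{n}.$$
The square roots of these bounds are summable over $\ell$. By Minkowski's inequality, the restricted expectation of $\|\sum_\ell\chi_\ell\|^2$ is at most $C\|a\|_2^2/n$, where $C$ depends only on $D$ and the scales.

*The error from cancellation.* Choose one initial atom on each axis as a reference. Then $\mu$ is a linear combination of balanced measures of two kinds: the sum of the $D$ unit reference atoms, and the difference between a unit atom and the reference on its axis. The absolute values of the coefficients sum to at most $2\|a\|_1$.

Spreading is linear and preserves balance. So the descendants of each of these measures, multiplied by $S_L$, satisfy the hypotheses of Lemma 2 with $\Delta=C_1^{L+1}+\log n=n^{o(1)}$. They are independent of the remaining design points. Applying Lemma 2 to each, we approximate $\mu^L$ with squared error at most
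$$C\|a\|_1^2\frac{\Delta s}{S_L^2N}=\|a\|_1^2\,n^{-\gamma+\varepsilon/2+o(1)}.$$

In total we use $O(s)\le n^\alpha$ points. On the failure events we take $w=0$, which adds $O(n^{-10})\|a\|_1^2$ to the expectation. ∎

## E. Proof of Theorem 2

Use the sampling order. Let $v_i$ be the smallest conditional variance of $\mathcal G(x_i)$ given at most $n^\alpha$ predecessors, and let $\sigma_i^2$ be its conditional variance given all other design values. By (3), $\mathbb P(n\sigma_i^2\le t)\le Ct$. Hence
$$\mathbb E(n\sigma_i^2)^{-1/2}\le C.\tag{11}$$

### E.1. Below the Threshold

Here $\gamma\le1$. Lemma 3, applied to $\delta_{x_i}$ and the $i-1$ predecessors, gives $\mathbb Ev_i\le Ci^{-\gamma+\varepsilon}$. By Markov's inequality, with high probability both $\sum_ii^{\gamma-\varepsilon}v_i$ and $\sum_i(n\sigma_i^2)^{-1/2}$ are at most $n\log n$. Since $\det K\ge\prod_i\sigma_i^2$, formula (4) and the arithmetic–geometric mean inequality give
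$$2\,\mathrm{KL}\le(1-\gamma+\varepsilon+o(1))\,n\log n.$$
Theorem 1 gives the matching lower bound for every ordering, because
$$\rho(1-\alpha)-\alpha=1-\gamma=2(1-1/D)(\theta-\alpha).$$

### E.2. Above the Threshold

By monotonicity we may assume $\theta<\alpha<1/2$. Then $\gamma>1$, and Lemma 3 gives $\mathbb Ev_i\le C/i$. Fix a small $\delta>0$ and an integer $b\ge D/\delta$. In this subsection, constants $C$ do not depend on $\delta$ or $b$.

*Knots and regular points.* Reserve the first $\lfloor\delta n\rfloor$ points. Take the next indices to form sets $Z_1,\dots,Z_D$ of size $\lfloor n/b\rfloor$, and call all later points *candidates*. The *knots* on axis $d$ are the coordinates $x_{j,d}$ with $j\in Z_d$.

A candidate is *regular* if, on every axis, it lies between two consecutive knots that are at most $b^2/n$ apart and have at most $b^2$ candidates between them. The interval containing a given candidate has expected length at most $2b/n$. By Markov's inequality, a candidate is irregular with probability at most $C/b$.

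Let $U$ be the set of regular indices, and let $\mathcal F$ be the $\sigma$-field generated by the knots and the candidates. Since $\det K\ge\det K_U\prod_{i\notin U}\sigma_i^2$, formula (4) gives
$$2\,\mathrm{KL}\le\sum_{i\in U}\log(nv_i)-\log\det(nK_U)+\sum_{i\notin U}\xi_i,\qquad\xi_i=\log\frac{v_i}{\sigma_i^2}.\tag{12}$$
We have $0\le\xi_i\le\log(1+nv_i)+\log(1+1/(n\sigma_i^2))$, so (11) yields $\mathbb E\xi_i^2\le Cn/i$. The non-candidates have $i\le2\delta n$. Applying Cauchy–Schwarz to them and to the irregular candidates,
$$\mathbb E\sum_{i\notin U}\xi_i\le Cn\big(\sqrt\delta+(\delta b)^{-1/2}\big).\tag{13}$$

*Separating the knots.* For $a\in\mathbb R^U$, move each atom of $\mu_a$ to its two adjacent knots with linear interpolation weights. Call the resulting measure $\hat\mu_a$ and its vector of weights $\hat a$. Let $F_d$ be the distribution function of $\mu_a-\hat\mu_a$ on axis $d$, and define the matrix $K_0$ by $a^TK_0a=\sum_d2\omega_d\int F_d^2$. We claim that
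$$\|\mu_a-\hat\mu_a\|^2\le a^TK_0a\le(1+Cb^4/n^2)\,a^TK_Ua.\tag{14}$$
The first inequality is (2). For the second, note that $F_d$ has mean zero between consecutive knots. So $g_d(t)=-2\omega_d\int_0^tF_d$ vanishes at the knots and is supported on intervals of length at most $b^2/n$. Hence $\mu_a(g)=a^TK_0a$ and $\|g\|_{\mathcal H}^2\le(1+Cb^4/n^2)a^TK_0a$. Now apply (1).

Each knot is a coordinate of a design point, so
$$\hat\mu_a=\sum_d\sum_{j\in Z_d}\hat a_j\delta_{x_j}-\mu',$$
where $\mu'$ has an atom of weight $\hat a_j$ at $x_{j,e}$ for each $j\in Z_d$ and $e\ne d$. The measure $\mu'$ has mass $(D-1)\sum_ia_i$ on every axis. Given $\mathcal F$, its positions are i.i.d. uniform and independent of the reserved points.

Suppose that $a$ is $\mathcal F$-measurable, has $a_i=1$, and is supported on a bounded number of regular indices not exceeding $i$. Apply Lemma 3 to $\mu'$ with the reserved points. Since $\gamma>1$, the expected squared error is at most $2C_0D\|\hat a\|_2^2/(\delta n)$ for large $n$. This gives a predictor of $\mathcal G(x_i)$ from $(\delta n)^\alpha+O(1)\le n^\alpha$ predecessors. By (14) and $(x+y)^2\le(1+\delta)(x^2+y^2/\delta)$,
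$$\mathbb E[nv_i\mid\mathcal F]\le(1+\delta)\,a^TAa,\tag{15}$$
where the $\mathcal F$-measurable matrix $A$ is defined by
$$a^TAa=n\,a^TK_0a+\tau\|\hat a\|_2^2+\delta\|a\|_2^2,\qquad\tau=2C_0D/\delta^2.$$

*Solving locally.* We use the locality of well-conditioned sparse systems, as in Demko et al. (1984). An entry of $A$ vanishes unless the two points lie in equal or adjacent intervals on some axis. Thus $A$ has at most $3Db^2$ nonzeros per row, and $\delta I\preceq A\preceq\Lambda I$ with $\Lambda=Cb^2(b^2+\tau)$.

Let $u_i$ be the minimum of $a^TAa$ over all $a$ supported on $U\cap\{1,\dots,i\}$ with $a_i=1$. Then $u_i\ge\delta$ and $\prod_{i\in U}u_i=\det A$. Start from the $i$-th unit vector and iterate $a\leftarrow a-Aa/\Lambda$ on the free coordinates. After $t$ steps, the support has size at most $(3Db^2)^t$, and
$$a^TAa-u_i\le(1-\delta/\Lambda)^{2t}\Lambda.$$
For some $t=t(\delta,b)$ this is at most $\delta^2\le\delta u_i$. By (15) and Jensen's inequality,
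$$\mathbb E\sum_{i\in U}\log(nv_i)\le\mathbb E\log\det A+2\delta n.\tag{16}$$

*Comparing determinants.* The form $\tau\|\hat a\|_2^2$ has rank at most $Dn/b$. Together with (14), this gives
$$\log\det A\le\log\det(nK_U+\delta I)+\frac{Dn}b\log\frac\Lambda\delta+o(n).$$
Since $(K_U^{-1})_{ii}\le\sigma_i^{-2}$, Hadamard's inequality and $\log(1+x)\le\sqrt x$ give
$$\log\det(nK_U+\delta I)-\log\det(nK_U)\le\sum_{i\in U}\log\Big(1+\frac\delta{n\sigma_i^2}\Big)\le\sqrt\delta\sum_{i=1}^n(n\sigma_i^2)^{-1/2}.$$
Combining these bounds with (11), (12), (13) and (16),
$$\limsup_{n\to\infty}\frac{2\,\mathbb E\,\mathrm{KL}}n\le C\sqrt\delta+\frac C{\sqrt{\delta b}}+\frac Db\log\frac\Lambda\delta.$$
Let $b\to\infty$ and then $\delta\to0$. Since $\mathrm{KL}\ge0$, Markov's inequality completes the proof. ∎

## F. Proof of Proposition 1

Fix $\delta>0$ and let $m=\lfloor n^\alpha\rfloor$. Put $H=C_\delta(m/n)^{1/D}$ and $t=n^{-\varepsilon}H/m$, with $C_\delta$ large. For $i>\delta n$, the ball of radius $H$ around $x_i$ contains at least $m$ predecessors with probability $1-o(1)$. The expected number of other points in this ball whose first coordinate is within $t$ of $x_{i,1}$ is at most $2nt(2H)^{D-1}=O(n^{-\varepsilon})$.

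By (3), with high probability $v_i\ge ct$ for all but $2\delta n$ indices, and $v_i\ge n^{-3}$ for all indices. The bound (7) holds for every $D$. With $\lambda_1(K)\le Dn$, it gives $\log\det K\le-(1-2\delta)n\log n+Cn$. Formula (4) now yields
$$2\,\mathrm{KL}\ge n\log(nt)-8\delta n\log n-Cn.$$
Since $nt=C_\delta n^{-\varepsilon}(n/m)^{1-1/D}$, the claim follows for small $\delta$. ∎

## G. Proof of Theorem 3

In both cases there are vectors $b_i$, each with at most $m$ nonzeros, that satisfy (10). When $Q=B^TB$, take the rows of $B$.

For $\psi\in\Psi_m$, let $\boldsymbol\psi$ be its vector of values on the design. By the minimum-norm property of kernel interpolation,
$$\boldsymbol\psi^TR\boldsymbol\psi\le\boldsymbol\psi^TK^{-1}\boldsymbol\psi\le\|\psi\|_{\mathcal H}^2.$$
Applying (6) to each $b_i$ gives
$$\frac cm\operatorname{tr}Q\le\sum_{\psi\in\Psi_m}\boldsymbol\psi^TQ\boldsymbol\psi\le C\kappa\,h_m^{-2\nu-1}.$$
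Finally, $\operatorname{tr}Q\ge\operatorname{tr}R\ge n/(D+\sigma_y^2)$ by Jensen's inequality. Hence $\kappa\ge c\,n\,h_m^{2\nu+1}/m$. Taking the $\varepsilon$ of Lemma 1 small enough proves the theorem. ∎
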